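# Optimal rates for isotonic density regression

Claude

*Autonomous unpublished manuscript*

Stochastic ordering is imposed in density regression in the expectation that it improves efficiency. This article determines how much it gives. We consider conditional densities that are positive and $\beta$-smooth in the response, with Gaussian-type tails. They are stochastically ordered, but not necessarily smooth, in $d$ predictors having a bounded density. The minimax $L_1$ rate is $n^{-\beta/\{(d+2)\beta+d+1\}}$. Up to logarithms, the minimax Hellinger rate is the slower of this rate and $n^{-1/(2d)}$. For one predictor, we find the exact worst-case contraction exponent of a sparse version of the Wang–Dunson dependent Dirichlet process mixture. It is minimax if and only if $\beta\le2$. Letting the atoms share a random monotone basis gives the minimax rate, up to logarithms, for every unknown $\beta$. The proof rests on a theorem that approximates ordered functions by ordered polynomials of arbitrary degree. A projected series prior extends Hellinger adaptation to a fixed number of relevant predictors among many candidates.

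Key Words: Adaptation; Dependent Dirichlet process; Minimax rate; Nonnegative factorization; Posterior contraction; Stochastic ordering.

## 1. Introduction

A harmful exposure may shift one tail of an outcome distribution and leave the other tail alone. Its effect may also begin abruptly at a threshold. In such studies the direction of the effect is often known, while its form and smoothness are not. Wang and Dunson (2011) addressed this situation by representing a stochastically ordered collection of distributions as a mixture of monotone curves. They placed a Dirichlet process (DP) prior on the mixing measure and added a normal kernel, obtaining a restricted dependent Dirichlet process (rDDP) mixture. Their manuscript closes by asking for posterior consistency, rates of convergence, and a method for multiple candidate predictors. Behind these questions lies a more basic one: how well can any method estimate a conditional density when ordering is all that is known about the predictors?

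The frequentist theory of stochastic ordering mainly concerns distribution functions. Henzi, Ziegel and Gneiting (2021) proved consistency of isotonic distributional regression. For one predictor, Mösching and Dümbgen (2020) obtained rates under Hölder continuity, and Madrid Padilla, Madrid Padilla and Chatterjee (2025) obtained the squared-error rate $n^{-2/3}$ without it. Walz et al. (2024) produce densities by kernel smoothing of the fitted distributions.

Posterior consistency for predictor-dependent mixtures was studied by Pati, Dunson and Tokdar (2013). Adaptive rates for conditional densities were obtained by Shen and Ghosal (2016), Norets and Pati (2017), and Norets and Stenborg Petterson (2026). These rates require smoothness in the predictors, and the priors do not enforce an ordering. For normal mixtures, high orders of smoothness are usually handled by approximately deconvolving the truth (Kruijer, Rousseau and van der Vaart, 2010; Shen, Tokdar and Ghosal, 2013). Deconvolution does not preserve stochastic order. We know of no earlier minimax rate for conditional densities under this order, and of no contraction rate for rDDP mixtures.

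We study positive densities with smoothness $\beta$ in the response and Gaussian-type tails, under designs with bounded density. In $L_1$, ordering turns out to give the same rate as $\beta/(\beta+1)$ derivatives in each predictor. With one predictor the minimax exponent is $\beta/(3\beta+2)$. An rDDP mixture with independent sparse spline atoms attains this exponent for $\beta\le2$. For $\beta>2$ its worst-case exponent is exactly $2\beta/(7\beta+2)$, which is smaller. The loss disappears when the spline coefficients have a nonnegative factor structure. For any fixed number of relevant predictors, a different prior, also supported on ordered densities, attains the Hellinger minimax rate up to logarithms, plus a term for selecting the predictors.

Section 2 gives the minimax rates. Section 3 develops order-preserving approximation. Section 4 treats rDDP mixtures, and Section 5 treats multiple candidate predictors. Section 6 discusses limitations. All proofs are in Appendix A.

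## 2. Stochastically ordered conditional densities

### 2.1 Model and notation

The pairs $(X_i,Y_i)$, $i\le n$, are independent, with $X_i\sim G$ on $[0,1]^d$ and $Y_i\mid X_i\sim f_0(\cdot\mid X_i)$ on $\mathbb R$. The design $G$ is unknown and has a density bounded by a constant $L\ge2$.

We describe a conditional density through its normal score $S$:
$$F(y\mid x)=\Phi\{S(x,y)\},\qquad f(y\mid x)=\phi\{S(x,y)\}\,S'(x,y).$$
Derivatives of such functions are always taken in the second argument. Fix $\beta>0$ and let $D=\lceil\beta\rceil$. The class $\mathcal F_d(\beta,L)$ consists of the measurable $f$ satisfying two conditions.

* **Ordering.** $S(x,y)$ is nonincreasing in each coordinate of $x$.
* **Regularity in the response.** For all $x,y,\tilde y$,
$$|S(x,0)|\le L,\qquad S'(x,y)\ge 1/L,\qquad |S^{(q)}(x,y)|\le L\quad(1\le q\le D),$$
$$|S^{(D)}(x,y)-S^{(D)}(x,\tilde y)|\le L|y-\tilde y|^{\beta+1-D}.$$

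Thus $Y=T(X,Z)$, where $Z\sim N(0,1)$ is independent of $X$ and $T(x,\cdot)=S(x,\cdot)^{-1}$. The quantile surfaces $T(\cdot,z)$ are nondecreasing and may be discontinuous. The spread, skewness and number of modes may change with $x$.

The losses are
$$d_1(f,g)=\iint|f-g|\,dy\,dG,\qquad d_H^2(f,g)=\iint(\sqrt f-\sqrt g)^2\,dy\,dG,$$
and they satisfy $d_H^2\le d_1\le2d_H$. A posterior *contracts at rate* $\epsilon_n$ if $E\,\Pi\{d_H(f,f_0)>\epsilon_n\mid\text{data}\}\to0$, uniformly over the stated truths and designs.

### 2.2 Minimax rates

Define
$$r_n=n^{-\beta/\{(d+2)\beta+d+1\}},\qquad \rho_n=\max\{r_n,\;n^{-1/(2d)}\}.$$

**Theorem 1.** For every $\beta>0$ and $d\ge1$ there are constants $c,C>0$ such that, for large $n$,
$$c\,r_n\le\inf_{\hat f}\sup_{f_0,G}E\,d_1(\hat f,f_0)\le C\,r_n,$$
$$c\,\rho_n^2\le\inf_{\hat f}\sup_{f_0,G}E\,d_H^2(\hat f,f_0)\le\rho_n^2(\log n)^C.$$
The suprema are over $f_0\in\mathcal F_d(\beta,L)$ and designs with density at most $L$. The lower bounds hold for uniform $G$.

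Without the ordering condition the class is unrestricted in $x$, and uniformly consistent estimation is impossible. With smoothness $s$ in each predictor in place of ordering, the usual anisotropic rate is $n^{-1/(2+1/\beta+d/s)}$. This equals $r_n$ when $s=\beta/(\beta+1)$. Ordering therefore converts regularity in the response into regularity in the predictors.

The two exponents in Theorem 1 differ exactly when $\beta(d-2)>d+1$. The Hellinger risk is then governed by locating a jump surface. Its rate $n^{-1/(2d)}$ is familiar from isotonic mean regression (Han et al., 2019), and we use the same antichain construction for that part of the lower bound.

## 3. Order-preserving approximation

A prior supported on ordered densities needs ordered approximations to the truth. Linear methods cannot supply them at high accuracy. An order-preserving linear map is a positive operator, and by Korovkin's theorem a positive operator that reproduces quadratics is the identity. One could approximate each function separately and then add constants to remove crossings, but these corrections can accumulate along a long chain. The next theorem avoids both difficulties.

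**Theorem 2.** Let $D\ge1$. Let $(g_x)$ be functions in $C^D[-1,1]$, indexed by any totally ordered set, with $g_x\le g_{x'}$ whenever $x\le x'$. Suppose that each $g_x^{(D)}$ has oscillation at most $\eta$. Then there are polynomials $P_x$ of degree at most $D$ such that $P_x\le P_{x'}$ on $[-1,1]$ whenever $x\le x'$, and
$$\max_{0\le q\le D}\|g_x^{(q)}-P_x^{(q)}\|_\infty\le C_D\,\eta\quad\text{for every }x.$$
The constant $C_D$ depends only on $D$.

One-sided and intertwining approximation of a single function is classical; see Hu, Kopotun and Yu (1997). The point of Theorem 2 is that the constant does not depend on the length of the chain. The proof combines convex separation with Gaussian quadrature. It interpolates on the union of the supports of two atomic measures, a device used for moment comparison by Wu and Yang (2020).

The increments of an ordered polynomial chain are nonnegative polynomials. On a grid, they can all be built from a short list of nonnegative vectors.

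**Lemma 1.** Let $\mathcal Z$ consist of $N$ equally spaced points of a compact interval $I$. There are at most $(2\lceil\log_2N\rceil+3)^D$ nonnegative functions on $\mathcal Z$ with the following property. Every polynomial of degree at most $D$ that is nonnegative on $I$ agrees on $\mathcal Z$ with a nonnegative combination of them.

Lemma 1 is a form of the known folding construction for extended formulations (Ben-Tal and Nemirovski, 2001; Hrubeš, 2012; Bogomolov et al., 2015). We include its short proof.

## 4. Restricted dependent Dirichlet process mixtures

### 4.1 Prior specification

In this section $d=1$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The model is
$$f(y\mid x)=\sum_{j\ge1}\pi_j\,\phi_\sigma\{y-\Theta_j(x)\},\qquad \pi_j=V_j\prod_{i<j}(1-V_i).\tag{4.1}$$
The $V_j$ are $\mathrm{Beta}(1,\alpha)$, and $\sigma^{-2}$ has a gamma distribution.

Let $b_1,\dots,b_n$ be an I-spline basis of fixed order with equally spaced knots (Ramsay, 1988). Each $b_l$ rises from 0 to 1 on an interval of length $O(1/n)$ and is constant on either side. These intervals cover $[0,1]$. Let $\Lambda$ be the distribution that gives probability $1-1/n$ to zero and is otherwise exponential. We consider two priors for the atoms.

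* **Independent atoms, $\Pi_{\rm ind}$.** Take
$$\Theta_j=\theta_{j0}+\sum_{l=1}^n\theta_{jl}b_l,$$
with normal intercepts $\theta_{j0}$ and $\theta_{jl}\sim\Lambda$ for $l\ge1$.

* **Shared factors, $\Pi_{\rm fac}$.** Keep the same distribution for $\theta$, and take
$$\Theta_j=\theta_{j0}+\sum_{l=1}^n\theta_{jl}B_l,\qquad B_l=\sum_{r=1}^nw_{lr}b_r,\qquad w_{lr}\sim\Lambda.$$

The variables $V_j,\sigma,\theta_{jl},w_{lr}$ are independent. The precision $\alpha$ and the normal, exponential and gamma parameters are arbitrary fixed constants. Neither prior depends on $\beta$ or $L$, and every draw is stochastically ordered.

The prior $\Pi_{\rm ind}$ is that of Wang and Dunson with $n$ basis functions, inclusion probability $1/n$, fixed hyperparameters and no truncation. Given $w$, the prior $\Pi_{\rm fac}$ is again an rDDP mixture. Its atoms are linear in $\theta$ given $w$ and in $w$ given $\theta$. Each nonnegative coefficient therefore keeps the form of full conditional used in their Gibbs sampler.

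### 4.2 Posterior rates and hypothesis testing

Define
$$a(\beta)=\Big\{3+\frac1\beta+\frac1{\min(\beta,2)}\Big\}^{-1}=\begin{cases}\beta/(3\beta+2),&\beta\le2,\\[2pt]2\beta/(7\beta+2),&\beta>2.\end{cases}$$

**Theorem 3.** Let $\beta,\gamma>0$.

(a) Under $\Pi_{\rm ind}$, the posterior contracts over $\mathcal F_1(\beta,L)$ at rate $n^{-a(\beta)+\gamma}$.

(b) For uniform $G$, there are $f_n\in\mathcal F_1(\beta,L)$ such that
$$E_{f_n}\Pi_{\rm ind}\{d_1(f,f_n)\le n^{-a(\beta)-\gamma}\mid\text{data}\}\to0.$$

The loss for $\beta>2$ comes from a quantile that does not respond to the predictor. Where two distribution functions touch quadratically, an ordered normal mixture achieves error $\delta$ only if $\sigma$ is at most about $\sqrt\delta$. It then needs about $\delta^{-1/2}$ atoms, however smooth the truth is, and each atom pays separately in prior probability for its dependence on $x$. Shared factors allow that cost to be pooled.

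**Theorem 4.** For every $\beta>0$ there is a constant $C$ such that, under $\Pi_{\rm fac}$, the posterior contracts over $\mathcal F_1(\beta,L)$ at rate
$$n^{-\beta/(3\beta+2)}(\log n)^C.$$

Wang and Dunson test for an effect by comparing $\sup_y|F(y\mid x)-F(y\mid x')|$ with a fixed tolerance.

**Corollary.** Let $f_0\in\mathcal F_1(\beta,L)$, and let $G$ give positive mass to every nondegenerate interval in $[0,1]$. Suppose that $F_0(y\mid\cdot)$ is continuous at $x,x'\in(0,1)$ for every $y$. Under either prior, the posterior of $\sup_y|F(y\mid x)-F(y\mid x')|$ concentrates, in probability, at its true value. The test is therefore consistent unless that value equals the tolerance.

## 5. Multiple candidate predictors

Now let $X\in[0,1]^p$, where $p$ may grow with $n$. We draw a sparse series and project it onto the ordered normal scores. Lin and Dunson (2014) used projection to impose monotonicity on posterior draws, and Xu et al. (2024) define priors through proximal maps.

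Put $R=\lceil\log n\rceil$ and $J=\lceil\log_2n\rceil$. The prior $\Pi_{\rm proj}$ is generated in four steps.

(a) Draw integers $s,K\ge1$ with probability proportional to $p^{-(s-1)}e^{-sK}$. Draw $s$ coordinates uniformly with replacement, and let $\mathcal A$ be the resulting set.

(b) Let $W$ be a sum of $K$ independent terms $u\,1_Q(x)(y-v)_+^q$, with all ingredients chosen uniformly. Here $Q$ is a dyadic cube in $[0,1]^{\mathcal A}$ of side at least $2^{-J}$, $q\in\{1,\dots,s\}$, and $u,v\in2^{-sJ}\mathbb Z\cap[-2^{sJ},2^{sJ}]$.

(c) Consider the Hilbert space of functions on $[0,1]^{\mathcal A}\times[-R,R]$ that are absolutely continuous in $y$ and constant in $x$ on dyadic cubes of side $2^{-J}$, with norm
$$\|S\|^2=\int\Big\{S(x,0)^2+\int_{-R}^RS'(x,y)^2\,dy\Big\}dx.\tag{5.1}$$
Project $W$ onto the closed convex set where $S$ is nonincreasing in $x$, $|S(x,0)|\le R$, and $1/R\le S'\le R$.

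(d) Extend the projection $S$ continuously with slope one for $|y|>R$, and set $f=\phi(S)S'$.

This prior depends only on $n$ and $p$, and every draw is stochastically ordered.

**Theorem 5.** Fix $\beta>0$ and $d\ge1$. Suppose that $f_0$ depends on an unknown set of $d$ coordinates and, as a function of them, belongs to $\mathcal F_d(\beta,L)$. Suppose that these coordinates have joint density at most $L$. Under $\Pi_{\rm proj}$, the posterior contracts at rate
$$\Big\{\rho_n+\sqrt{(\log p)/n}\Big\}(\log n)^C,$$
where $C$ depends only on $\beta,d,L$.

The other predictors may depend arbitrarily on the relevant ones. When $\log p=O(n\rho_n^2)$, the rate is within a logarithmic factor of the minimax rate for a statistician who knows both $\beta$ and the relevant set.

## 6. Remarks

The results show that ordering can replace smoothness in the predictors, at a rate that can be identified exactly. They also show that large support does not settle the efficiency of an ordered mixture. The two priors of Section 4 build their atoms from the same splines, yet their worst-case exponents differ for $\beta>2$.

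Several questions remain. Our class excludes densities with zeros or heavy tails, and we have not optimized the logarithmic factors. Theorem 3(b) is a worst-case statement whose truth varies with $n$, and it does not cover a beta hyperprior on the inclusion probability. The proof of Theorem 2 uses a total order, which is why Section 5 uses a different prior; we make no computational claim for that prior. Finally, when $\beta(d-2)>d+1$, we attain the $L_1$ rate $r_n$ only with a frequentist estimator.

## Appendix A: Proofs

Throughout, $n$ is large and $R=\lceil\log n\rceil$. Constants may depend on $\beta,L,d,\gamma$ and the hyperparameters. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a constant times a power of $\log n$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

For $f\in\mathcal F_d(\beta,L)$, the formula $f=\phi(S)S'$ gives, uniformly in $x$,
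$$ce^{-Cy^2}\le f(y\mid x),\qquad \|f(\cdot\mid x)\|_{C^\beta[y-1,y+1]}\le Ce^{-cy^2}.\tag{A.1}$$
For $|y|\le R$ and $|t|\le1/R$, it also gives $f(y+t\mid x)\asymp f(y\mid x)$ and
$$|f(y+t\mid x)+f(y-t\mid x)-2f(y\mid x)|\lessapprox|t|^{\beta\wedge2}f(y\mid x).\tag{A.2}$$
By the inverse function rule, $T(x,\cdot)$ satisfies the same regularity conditions as $S(x,\cdot)$, with a larger constant.

Partition $[0,1]^d$ into $m^d$ equal cubes $Q_i$, $i\in\{0,\dots,m-1\}^d$, and write $|i|=i_1+\dots+i_d$. For a monotone function $u$,
$$\sum_i\operatorname{osc}_{Q_i}u\le d\,m^{d-1}(\sup u-\inf u).\tag{A.3}$$
Indeed, the cubes form at most $dm^{d-1}$ diagonal chains, and the increments between opposite corners telescope along each chain.

### A.1 Minimax bounds

**Proof of Theorem 1.** *Upper bound in $d_1$.* Let $\kappa$ be a $C^1$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,D$. Put $\kappa_h=h^{-1}\kappa(\cdot/h)$. For $x\in Q_i$, let $\hat f(y\mid x)$ be the average of $\kappa_h(y-Y_j)$ over the $N_i$ observations with $X_j\in Q_i$, or zero if $N_i=0$.

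Given $N_i\ge1$, this estimator has mean $\kappa_h*\bar f_i$, where $\bar f_i$ is the $G$-average of $f_0(\cdot\mid x)$ over $Q_i$. By (A.1), its expected $L_1$ deviation is $O\{(N_ih)^{-1/2}\}$. The total stochastic error is therefore at most a constant times
$$\sum_i\{G(Q_i)/(nh)\}^{1/2}\le\{m^d/(nh)\}^{1/2}.$$
Empty cubes contribute at most $m^d/n$. Also $\|\kappa_h*f_0(\cdot\mid x)-f_0(\cdot\mid x)\|_1\lesssim h^\beta$.

Let $\mu(x)=E(Y\mid x)$, which is bounded and monotone. For $x,x'\in Q_i$, both distribution functions lie between those at the lower and upper corners $x_i^-,x_i^+$. Hence
$$\|\kappa_h*\{f_0(\cdot\mid x)-f_0(\cdot\mid x')\}\|_1\le\|\kappa_h'\|_1\,\|F_0(\cdot\mid x)-F_0(\cdot\mid x')\|_1\lesssim\frac{\mu(x_i^+)-\mu(x_i^-)}{h}.$$
Telescoping as in (A.3) gives
$$E\,d_1(\hat f,f_0)\lesssim h^\beta+(mh)^{-1}+\{m^d/(nh)\}^{1/2}+m^d/n.$$
Take $h=r_n^{1/\beta}$ and $m=\lceil h^{-\beta-1}\rceil$. Normalizing the positive part, with an arbitrary density on empty cubes, at most doubles the loss.

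*Lower bounds.* Fix a smooth $\psi\not\equiv0$, supported in $(0,1/2)$, with $0\le\psi\le1$. Let $1/h$ be a large integer, $A=c_0h^\beta$ and $m=\lfloor c_1/(2dAh)\rfloor$. For bits $\omega_{ir}\in\{0,1\}$ define
$$S_\omega(x,y)=y-\frac{c_1|i|}{dm}\sin^2y+Ah\sum_{1/h\le r<2/h}\omega_{ir}\,\psi(y/h-r),\qquad x\in Q_i.\tag{A.4}$$
The regularity conditions hold if $c_0,c_1$ are small. If $x\le x'$ lie in different cubes, then
$$S_\omega(x,y)-S_\omega(x',y)\ge\frac{c_1}{dm}\sin^2y-Ah\,1_{[1,2]}(y)\ge0,$$
because $\sin^2y\ge1/2$ on $[1,2]$. Thus $f_\omega\in\mathcal F_d(\beta,L)$.

Flipping $\omega_{ir}$ changes the density only on $Q_i\times(rh,(r+1)h)$, and there by $\pm A\phi(S_\omega)\psi'(y/h-r)+O(Ah)$. Neighbouring densities thus have $d_1\asymp Ahm^{-d}$ and $d_H^2\asymp A^2hm^{-d}$. There are $m^d/h$ disjoint blocks. With $h\asymp r_n^{1/\beta}$ we have $nA^2hm^{-d}\asymp1$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the lower bounds $cr_n$ for $d_1$ and $cr_n^2$ for $d_H^2$.

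Next take $m=\lceil n^{1/d}\rceil$. Some layer $|i|=t$ contains at least $m^{d-1}/d$ cubes. Put $S_\omega(x,y)=y+c_0\omega_i\psi(y)$ on $Q_i$, with $\omega_i=1$ for $|i|<t$, $\omega_i=0$ for $|i|>t$, and free bits on the layer. These densities belong to the class, and neighbours have $d_H^2\asymp m^{-d}\le1/n$. Assouad's lemma gives squared Hellinger risk at least $c/m\asymp n^{-1/d}$.

The Hellinger upper bound is proved at the end of Section A.5. ∎

### A.2 Ordered polynomials

**Proof of Theorem 2.** First consider a finite chain $g_1\le\dots\le g_m$. Let $\mathcal V$ be the space of polynomials of degree at most $D$. Let $\mathcal V_+$ be the closed cone of those that are nonnegative on $[-1,1]$.

Subtract from $g_i$ its Taylor polynomial of degree $D$ at zero. The remainder has all derivatives up to order $D$ bounded by $\eta$, so its divided differences of those orders are bounded by $\eta$. Newton's formula now gives a constant $C_D$ such that the interpolant of $g_i$ at any $D+1$ distinct points of $[-1,1]$ belongs to
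$$\mathcal K_i=\Big\{P\in\mathcal V:\max_{q\le D}\|P^{(q)}-g_i^{(q)}\|_\infty\le C_D\eta\Big\}.$$
Each $\mathcal K_i$ is nonempty, compact and convex.

Suppose that no choice of $P_i\in\mathcal K_i$ is ordered. Then the compact convex set of difference sequences $(P_{i+1}-P_i)_{i<m}$ misses the closed cone $\mathcal V_+^{m-1}$. Strict separation gives linear functionals $\lambda_i$, nonnegative on $\mathcal V_+$, such that
$$\sum_{i<m}\lambda_i(P_{i+1}-P_i)<0\quad\text{for all choices }P_i\in\mathcal K_i.\tag{A.5}$$

Since $\mathcal V$ contains the constants, the Riesz extension and representation theorems express $\lambda_i$ as integration against a nonnegative measure $\mu_i$ on $[-1,1]$. We use the Gauss and Radau quadrature theorems (Karlin and Studden, 1966, Chapter II). For any finite nonnegative measure on $[-1,1]$:

* its moments through order $2k-1$ are matched by a nonnegative measure on $[-1,1]$ with at most $k$ atoms;
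* its moments through order $2k$ are matched by one supported on $-1$ and at most $k$ other points.

Apply the first statement if $D=2k-1$ and the second if $D=2k$. Put $\mu_0=\mu_m=0$. In both cases $\operatorname{supp}\mu_{i-1}\cup\operatorname{supp}\mu_i$ has at most $D+1$ points.

Let $P_i\in\mathcal K_i$ interpolate $g_i$ at $D+1$ points containing this union. Then
$$\sum_{i<m}\lambda_i(P_{i+1}-P_i)=\sum_{i<m}\int(g_{i+1}-g_i)\,d\mu_i\ge0,$$
which contradicts (A.5).

For an arbitrary chain, the order constraints are closed subsets of the compact product $\prod_x\mathcal K_x$. The finite case gives the finite intersection property, so all constraints can be met together. ∎

**Proof of Lemma 1.** We claim that, on an arithmetic progression of $2^s$ points, all functions $(z-a)^2$, $a\in\mathbb R$, are nonnegative combinations of $2s+1$ fixed nonnegative functions, one of which is $1$. This is clear for $s=0$. For $s\ge1$, translate the progression so that it is symmetric about zero, and write
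$$(z-a)^2=(|z|-|a|)^2+4a_-z_++4a_+z_-.$$
The values of $|z|$ form a progression of $2^{s-1}$ points, so the claim follows by induction.

Extend $\mathcal Z$ to a progression with $s=\lceil\log_2N\rceil$, and write $I=[z_0,z_1]$. Interior roots of a nonzero polynomial that is nonnegative on $I$ have even multiplicity. The polynomial is therefore a positive constant times at most $D$ factors. Each factor is either $(z-a)^2+b^2$ or a nonnegative combination of $z-z_0$ and $z_1-z$. Expanding the product gives a nonnegative combination of products of $D$ functions from a list of $2s+3$. ∎

### A.3 Prior mass and approximation

Write $\mathrm{KL}(f_0,f)=\iint f_0\log(f_0/f)\,dy\,dG$. The next lemma follows the arguments of Ghosal, Ghosh and van der Vaart (2000). Its use for lower bounds follows Castillo (2008).

**Lemma 2.** Suppose that $\epsilon\ge n^{-1/2}$ and
$$\Pi\{\mathrm{KL}(f_0,f)\le\epsilon^2\}\ge e^{-n\epsilon^2}.\tag{A.6}$$
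Put $t=3n\epsilon^2\log n$.

(a) Sets of prior probability at most $e^{-t}$ have expected posterior probability tending to zero.

(b) If a set of prior probability at least $1-e^{-t}$ is covered by $e^{Ct\log n}$ Hellinger balls of radius $n^{-1/2}$, then the posterior contracts at rate $C'\epsilon\log n$.

**Proof.** Let $U$ be the likelihood ratio averaged over the normalized restriction of $\Pi$ to the set in (A.6). Jensen's inequality gives $E(-\log U)\le n\epsilon^2$, and $E(\log U)_+\le EU\le1$. By Markov's inequality, the posterior denominator is at least $e^{-2t/3}$ outside an event of probability $2/\log n$. The expected numerator of any set is at most its prior probability. This proves (a).

For each $f_1$, the Le Cam–Birgé theorem gives a test of $f_0$ against the Hellinger ball of radius $d_H(f_0,f_1)/2$ about $f_1$, with both errors at most $\exp\{-cn\,d_H^2(f_0,f_1)\}$. Take the maximum of these tests over the covering balls that meet $\{d_H(f,f_0)>C'\epsilon\log n\}$. For large $C'$, both errors of the combined test are at most $e^{-t}$. The denominator bound and (a) give (b). ∎

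**Lemma 3.** Let $f_0$ satisfy (A.1). Suppose that $\log_+(1/f)\lessapprox1$ for $|y|\le R$ and $\log_+(1/f)\le n^Cy^2$ for $|y|>R$. Then $\mathrm{KL}(f_0,f)\lessapprox d_H^2(f_0,f)+1/n$.

**Proof.** Integrate the elementary inequality
$$f_0\log(f_0/f)-f_0+f\lesssim\{1+\log_+(f_0/f)\}(\sqrt{f_0}-\sqrt f)^2.$$
The factor in braces is $\lessapprox1$ where $|y|\le R$ or $f\ge f_0$. Elsewhere the right side is at most $n^Cy^2f_0$, whose integral over $|y|>R$ is negligible. ∎

Consider a finite mixture of the form (4.1), written in the coordinates of $\Pi_{\rm ind}$ or $\Pi_{\rm fac}$. Define its *size* as the number of atoms, plus the number of nonzero coefficients $\theta$ and $w$, plus $\sigma^{-2}$.

**Lemma 4.** Let $\Pi$ be $\Pi_{\rm ind}$ or $\Pi_{\rm fac}$.

(a) The covering condition of Lemma 2(b) holds for $\log n\le t\le n$.

(b) Let $f_0\in\mathcal F_1(\beta,L)$. Let $f^*$ be a finite mixture of size $M\le n$ and scale $\sigma^*\le1$, with $d_H(f_0,f^*)\lessapprox\delta$. Suppose that its coefficients, in absolute value, and the numbers $\log(1/\pi_j^*)$ are $\lessapprox1$. Then (A.6) holds with some $\epsilon\lessapprox\delta+\sqrt{M/n}$.

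**Proof.** (a) We truncate the stick-breaking sum, as in Shen, Tokdar and Ghosal (2013). Markov's inequality gives
$$\Pi\Big(\sum_{j>N}\pi_j>n^{-2}\Big)\le n^2\Big(\frac\alpha{1+\alpha}\Big)^N,\qquad \Pr\{\mathrm{Bin}(Nn,1/n)\ge M\}\le e^{2N-M}.\tag{A.7}$$
Take $N=\lceil Ct\rceil$ with $C$ large. Each of the following fails with probability at most $O(e^{-2t})$:

* the weights after the first $N$ sum to at most $n^{-2}$;
* the first $N$ atoms have $O(t)$ nonzero coefficients;
* under $\Pi_{\rm fac}$, the factors used by those atoms have $O(t)$ nonzero coefficients;
* all these coefficients and intercepts are at most $n^2$ in absolute value;
* $1/n\le\sigma\le e^{Cn}$.

For the third item, condition on $\theta$ and apply (A.7) to the rows of $w$ that are used.

There are $n^{O(t)}$ possible zero patterns. Fix one. The sum of the first $N$ components is a function of $O(t)$ weights and coefficients and of $\log\sigma$. It is $n^{C}$-Lipschitz in the norm $\sup_x\|\cdot\|_1$, and each argument has range at most $n^C$. Discretizing gives a cover of radius $1/n$ with $n^{O(t)}$ elements. Now use $d_H^2\le d_1$.

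(b) Add constant atoms at the points of $\sigma^*\mathbb Z\cap[-R-1,R+1]$, with equal weights summing to $1/n$, and rescale the other weights. The size is now $\lessapprox M$, and $f^*$ changes by $O(1/n)$ in $L_1$. Let $V_1^*,\dots,V_N^*$ be its stick-breaking ratios. Consider the event on which:

* the first $N$ atoms, and any factors that they use, have the prescribed zero patterns;
* their nonzero coefficients and intercepts are within $n^{-C}$ of the prescribed values, for a large $C$;
* $V_j\in[(1-1/n)V_j^*,V_j^*]$ for $j\le N$;
* $|\sigma/\sigma^*-1|\le1/n$.

The prescribed zeros of each row have probability at least $(1-1/n)^n\ge1/4$. Each other coefficient and each $V_j$ contributes $\lessapprox1$ to the negative log probability. The scale contributes $O(\sigma^{*-2}+\log n)$. The negative log probability of the event is thus $\lessapprox M$.

On this event $\pi_j\ge(1-1/n)\pi_j^*$ for $j\le N$, so $\sup_x\|f-f^*\|_1\lesssim1/n$. The added constant atoms supply the lower bounds on $f$ required in Lemma 3. Hence $\mathrm{KL}(f_0,f)\lessapprox\delta^2+1/n$. ∎

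For the main approximation, let $\delta=n^{-a}$ with $0<a\le\beta/(3\beta+2)$, fix $\gamma>0$, and put
$$h=\delta^{1/\beta},\qquad\eta=\delta h,\qquad\sigma=\delta^{1/(\beta\wedge2)},\qquad\tau=\sigma n^{-\gamma},\qquad z_j=j\tau.$$
Note that $\eta\le\sigma\le h$. Let $I_k=[(k-1)h,(k+1)h]$ for $k\in\mathbb Z$. Let $\chi_k(z)=\chi(z/h-k)$ be a smooth nonnegative partition of unity, with $\chi_k$ supported in $I_k$.

**Lemma 5.** For $f_0\in\mathcal F_1(\beta,L)$ there is a finite mixture $f^*$ with $d_H(f_0,f^*)\lessapprox\delta$. It has scale $\sigma$, weights proportional to $\phi(z_j)$ for $|z_j|\le R$, and atoms
$$\Theta_j(x)=\sum_k\chi_k(z_j)\Big\{P_{k0}(z_j)+\sum_{i=1}^{m_k}\Delta_{ki}(z_j)\,b_{l(k,i)}(x)\Big\}.\tag{A.8}$$
Here $P_{k0}$ and $\Delta_{ki}$ are polynomials of degree at most $D$, and $\Delta_{ki}\ge0$ on $I_k$. If $I_k$ meets $[-R,R]$, then $m_k\lessapprox1/\eta$ and $|P_{k0}|+\sum_i\Delta_{ki}\lessapprox1$ on $I_k$.

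**Proof.** *Step 1: an ordered quantile surface.* Apply Theorem 2 to the chain $u\mapsto T(x,(k+u)h)$. The $D$th derivatives have oscillation $O(h^{\beta+1})=O(\eta)$. We obtain polynomials $P_k(x,\cdot)$, nondecreasing in $x$ on $I_k$, such that
$$|P_k-T|\lesssim\eta,\qquad|P_k'-T'|\lesssim\delta\quad\text{on }I_k.\tag{A.9}$$

Group the values of $x$ by the integer part of $(2h\eta)^{-1}\int_{I_k}P_k(x,z)\,dz$. The groups are intervals, possibly single points, and there are $O\{(1+|k|h)/\eta\}$ of them. Two polynomials in one group differ by a polynomial of constant sign whose average is at most $\eta$ in absolute value. By equivalence of norms on $\mathcal V$, this difference is $O(\eta)$ and its derivative is $O(\eta/h)=O(\delta)$.

Replace each polynomial by one representative of its group. This preserves the order and (A.9), and gives
$$P_k(x,z)=P_{k0}(z)+\sum_{i\le m_k}\Delta_{ki}(z)\,1_{U_{ki}}(x).$$
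Each $U_{ki}$ has the form $[\xi,1]$ or $(\xi,1]$. The stated bounds on $m_k$, $P_{k0}$ and $\Delta_{ki}$ follow.

Set $\tilde T=\sum_k\chi_kP_k$. Then
$$|\tilde T-T|\lesssim\eta,\qquad|\tilde T'-T'|\lesssim\delta,\qquad|\tilde T^{(q)}|\le C_qh^{1-q}\quad(q\ge1).\tag{A.10}$$
The first two bounds follow from $\tilde T-T=\sum_k\chi_k(P_k-T)$. For the third, fix $z_0$. Each polynomial $P_k(x,\cdot)-T(x,z_0)$ with $z_0\in I_k$ is $O(h)$ on $I_k$, so its $q$th derivative is $O(h^{1-q})$. Leibniz's rule gives the bound.

*Step 2: smoothing.* Fix $x$ and suppress it. By (A.10), $\tilde T$ is increasing with derivative bounded above and away from zero. Let $\tilde f$ be the density of $\tilde T(Z)$, which is bounded. If $T(z)=\tilde T(\tilde z)=y$, then $|z-\tilde z|\lesssim\eta$. For $|y|\le R+1$,
$$\frac{\tilde f(y)}{f_0(y)}=\frac{\phi(\tilde z)\,T'(z)}{\phi(z)\,\tilde T'(\tilde z)}=1+O(R\eta+\delta+\eta^{\beta\wedge1})=1+O(R\delta).$$

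Split the convolution $\tilde f*\phi_\sigma$ at distance $\sigma R^2$. Use (A.2) on the inner part. The outer part is $O(e^{-R^4/2})$, which by (A.1) is smaller than $\delta f_0(y)$ for $|y|\le R$. Since $\sigma^{\beta\wedge2}=\delta$,
$$|\tilde f*\phi_\sigma(y)-f_0(y)|\lessapprox\delta f_0(y),\qquad|y|\le R.\tag{A.11}$$

*Step 3: common weights.* Fix $|y|\le R$ and let $g(z)=\phi_\sigma\{y-\tilde T(z)\}\phi(z)$, so that $\int g=\tilde f*\phi_\sigma(y)$. For $q\ge2$, Poisson summation gives
$$\Big|\tau\sum_{j\in\mathbb Z}g(z_j)-\int g\Big|\le C_q\tau^q\int|g^{(q)}|.$$
Put $u(z)=\{y-\tilde T(z)\}/\sigma$. By (A.10) and $\sigma\le h$,
$$|g^{(q)}|\le C_q\sigma^{-q}(1+|z|+|u|)^qg.$$
Where $|u|\le R^2$, we have $|z|\lessapprox1$. The region $|u|>R^2$ contributes $O(\sigma^{-q-1}e^{-R^4/4})$ to the integral. Thus $\int|g^{(q)}|\lessapprox\sigma^{-q}f_0(y)$. Taking $q\ge\max(2,1/\gamma)$ shows that $\tau\sum_jg(z_j)$ also satisfies (A.11).

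The sum $\tau\sum_{|z_j|\le R}\phi(z_j)$ differs negligibly from one, and the omitted weights have negligible sum. Truncating and normalizing therefore changes the mixture negligibly in $L_1$. Since $|\tilde T(z)|\lesssim1+|z|$, both this mixture and $f_0$ have negligible mass outside $[-R,R]$. Their squared Hellinger distance is $\lessapprox\delta^2$, uniformly in $x$.

*Step 4: splines.* Replace $1_{U_{ki}}$ by a spline $b_{l(k,i)}$ whose rising interval contains the left endpoint of $U_{ki}$. Each atom has total rise $\lessapprox1$, so it changes by $\lessapprox1/n$ in $L_1(G)$. The mixture changes in $d_1$ by $\lessapprox1/(n\sigma)$. This is $\lessapprox\delta^2$, because $n\sigma\delta^2\ge n\eta\delta^2\ge n\delta^{3+2/\beta}\ge1$. Since $d_H^2\le d_1$, the proof is complete. ∎

### A.4 Posterior rates for mixtures

**Proof of Theorem 3(a).** It suffices to consider small $\gamma$. Apply Lemma 5 with $a=a(\beta)$, so that $1/(\sigma\eta)=n\delta^2$. There are $\lessapprox n^\gamma/\sigma$ atoms, each with $\lessapprox1/\eta$ nonzero coefficients. Also $\sigma^{-2}\le1/(\sigma\eta)$. The size is therefore $\lessapprox n^{1+\gamma}\delta^2$. By Lemma 4(b), condition (A.6) holds with $\epsilon\lessapprox n^{-a(\beta)+\gamma/2}$, uniformly over the class. Lemmas 4(a) and 2(b) finish the proof. ∎

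**Proof of Theorem 3(b).** Again take $\gamma$ small, and write $a=a(\beta)$. Define $f_n$ by (A.4), with $d=1$, $A\asymp n^{-a-\gamma/2}$, and $\omega_{ir}$ equal to the parity of $i$. In this proof $h\asymp A^{1/\beta}$ and $m\asymp A^{-1-1/\beta}=o(n)$ are as in (A.4). For $x,x'$ in adjacent cells,
$$f_n(y\mid x)-f_n(y\mid x')=\pm A\,\phi\{S_\omega(x,y)\}\sum_r\psi'(y/h-r)+O(Ahe^{-cy^2}).\tag{A.12}$$

Let $f$ be a draw from $\Pi_{\rm ind}$ with $d_1(f,f_n)\le c_2A$, where $c_2$ is a small constant. Call $x$ *good* if $\|f(\cdot\mid x)-f_n(\cdot\mid x)\|_1\le10c_2A$. At least nine tenths of the cells contain a good point. Thus at least $m/4$ of the disjoint pairs $(Q_{2i},Q_{2i+1})$ have a good point in each cell.

*The scale is small.* Take good points $x,x'$ from such a pair. The integral of (A.12) against $\cos(2\pi y/h)$ has absolute value at least $cA$, because
$$\int\psi'(u)\cos(2\pi u)\,du=2\pi\int\psi(u)\sin(2\pi u)\,du>0.$$
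The corresponding integral for $f$ has absolute value at most $2e^{-2\pi^2\sigma^2/h^2}$. For small $c_2$ this forces $\sigma\lesssim h\sqrt R$.

Next take good points $x$ and $x'$ in the first and last thirds of $[0,1]$. By (A.4),
$$F_n(y\mid x)-F_n(y\mid x')\asymp y^2,\qquad0\le y\le1.$$
Because the atoms are monotone,
$$\Gamma(y):=F(y\mid x)-F(y\mid x')=\int\nu(v)\,\phi_\sigma(y-v)\,dv,$$
where $\nu(v)=\sum_j\pi_j1\{\Theta_j(x)\le v<\Theta_j(x')\}\in[0,1]$.

If $0\le y\le\sigma/R$ and $|v|\le\sigma R$, then $\phi_\sigma(y-v)\le e\,\phi_\sigma(v)$. Hence
$$\Gamma(y)\le e\,\Gamma(0)+1/n\lesssim A.$$
Taking $y=\min(1,\sigma/R)$ gives $y^2\lesssim A$, so $\sigma\lesssim R\sqrt A$. Together, the two bounds give
$$\sigma\lesssim R\,A^{1/(\beta\wedge2)}.\tag{A.13}$$

*Many coefficients are nonzero.* Let $N$ be any integer with $\sum_{j>N}\pi_j\le n^{-2}$. Take good points $x,x'$ from one of the pairs, and suppose that exactly $k$ of the first $N$ atoms differ at these points. Outside a set of $y$ of measure $4k\sigma R$, the $L_1$ norm of $f(\cdot\mid x)-f(\cdot\mid x')$ is at most $1/n$. On the other hand, (A.12) has absolute value at least $cA$ on a set of measure at least $c$. Therefore
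$$cA(c-4k\sigma R)\le20c_2A+1/n.$$
For small $c_2$, this gives $k\gtrsim1/(\sigma R)$.

Each of these $k$ atoms has a nonzero coefficient on a spline whose rising interval meets the pair. Since $m=o(n)$, each rising interval meets at most two pairs. By (A.13), the number of nonzero spline coefficients in the first $N$ atoms is at least
$$M:=c\,mR^{-2}A^{-1/(\beta\wedge2)}\asymp R^{-2}A^{2-1/a}\gtrsim R^{-2}n^{1-2a+\gamma/2}.$$

The number $M$ does not depend on $N$. Choose $N=\lfloor M/4\rfloor$. Either the tail weight exceeds $n^{-2}$, or the first $N$ atoms have at least $M$ nonzero spline coefficients. By (A.7),
$$\Pi_{\rm ind}\{d_1(f,f_n)\le c_2A\}\le e^{-cM}.$$
The proof of part (a), applied with a smaller value of $\gamma$, gives (A.6) at $f_n$ with $\epsilon=n^{-a+\gamma/8}$. Since $n\epsilon^2\log n=o(M)$, Lemma 2(a) applies. Finally, $n^{-a-\gamma}\le c_2A$ for large $n$. ∎

**Proof of Theorem 4.** Apply Lemma 5 with $a=\beta/(3\beta+2)$, so that $n\delta^2=1/(h\eta)$. Fix $\gamma>0$ small enough that $n^\gamma\le1/\sigma$.

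There are $\lessapprox1/h$ intervals $I_k$ meeting $[-R,R]$, each containing at most $n^C$ points $z_j$. For each of them, Lemma 1 gives $\lessapprox1$ nonnegative functions $v_{kl}$ such that
$$\Delta_{ki}(z_j)=\sum_lu_{kil}\,v_{kl}(z_j),\qquad u_{kil}\ge0,\quad z_j\in I_k.$$
Discard zero functions and normalize the others to have maximum one. Evaluating at a maximizer of $v_{kl}$ shows that $\sum_iu_{kil}\lessapprox1$.

Define the factors $B_{kl}=\sum_iu_{kil}\,b_{l(k,i)}$. Then (A.8) becomes
$$\Theta_j(x)=\sum_k\chi_k(z_j)P_{k0}(z_j)+\sum_{k,l}\chi_k(z_j)\,v_{kl}(z_j)\,B_{kl}(x).$$
There are $\lessapprox1/h$ factors, which is fewer than $n$. This is therefore a representation in the coordinates of $\Pi_{\rm fac}$, with all coefficients $\lessapprox1$.

Each factor has $\lessapprox1/\eta$ nonzero coefficients. Each atom uses $\lessapprox1$ factors, and there are $\lessapprox n^\gamma/\sigma\le\sigma^{-2}$ atoms. Since $\sigma^{-2}\le\delta^{-1-2/\beta}=1/(h\eta)$, the size is $\lessapprox n\delta^2$. Lemmas 4 and 2 give the result. ∎

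**Proof of the Corollary.** By ordering, $F(y\mid x)$ lies between the $G$-averages of $F(y\mid\cdot)$ over $[x,x+t]$ and $[x-t,x]$. For fixed $t$, these averages are within $O\{d_1(f,f_0)\}$ of those of $F_0$, uniformly in $y$. As $t\downarrow0$, the averages of $F_0$ converge to $F_0(y\mid x)$, uniformly in $y$ by Pólya's theorem. The same holds at $x'$. Apply Theorem 3(a) or Theorem 4, and then let $t\downarrow0$. ∎

### A.5 Several predictors

**Proof of Theorem 5.** Work on the $d$ relevant coordinates. Put $\delta=\rho_n$, and let $S_0$ be the true normal score. We use the norm (5.1) also for functions that are not piecewise constant in $x$.

*Step 1: expansion in the response.* Let $\mathcal I_j$ denote continuous piecewise polynomial interpolation in $y$ on $[-R,R]$. It uses $D+1$ equally spaced nodes, including the endpoints, in each dyadic interval of length $2^{-j}$. Put $\mathcal I_{-1}=0$, and let $j_*$ be the least integer with $2^{-j_*\beta}\le\delta$. Taylor's theorem gives $\|S_0-\mathcal I_{j_*}S_0\|\lessapprox\delta$. The ranges of the $\mathcal I_j$ are nested, so
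$$\mathcal I_{j_*}S_0=\sum_{j=0}^{j_*}\sum_v\zeta_{jv}(x)\,e_{jv}(y),\qquad\zeta_{jv}(x)=(S_0-\mathcal I_{j-1}S_0)(x,v).$$

Here $v$ ranges over the $\lessapprox2^j$ nodes of level $j$. The nodal basis functions $e_{jv}$ have supports of length $O(2^{-j})$ with bounded overlap, and $|e_{jv}|+|e_{jv}'|\lesssim2^j$.

Smoothness gives $|\zeta_{jv}|\lessapprox2^{-j(\beta+1)}$. Moreover, $\zeta_{jv}$ is a linear combination, with bounded coefficients, of at most $D+2$ monotone functions of range $\lessapprox1$. By (A.3), its oscillations over the dyadic cubes of side $2^{-i}$ sum to $\lessapprox2^{i(d-1)}$.

*Step 2: thresholding in the predictors.* This is the usual nonlinear approximation of a bounded function of bounded variation; compare Cohen et al. (1999). Fix $j,v$ and write
$$\zeta=\zeta_{jv},\qquad u=\delta2^{-j},\qquad b=2^{-j(\beta+1)}.$$
Let $\zeta^i$ take, on each dyadic cube of side $2^{-i}$, the value of $\zeta$ at the lower corner. Let $i_0$ be least with $2^{i_0}\ge1/u$, and let $i_1\ge i_0$ be least with $2^{i_1}\ge b/u^2$. Then
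$$\|\zeta-\zeta^{i_1}\|_2^2\lessapprox b\,2^{-i_1}\le u^2.$$
Also $2^{i_1}\lesssim\max(\delta^{-2},\delta^{-1-1/\beta})\le n^{2/3}$, so $i_1\le J$.

Keep all $O(u^{-d})$ terms of $\zeta^{i_0}$. For $i_0<i\le i_1$, write $\zeta^i-\zeta^{i-1}=\sum_Qc_Q1_Q$ over cubes of side $2^{-i}$. Then $\sum_Q|c_Q|\lessapprox2^{i(d-1)}$. Keep the terms with $|c_Q|>u^22^i$, of which there are $\lessapprox u^{-2}2^{i(d-2)}$. The discarded terms have squared $L_2$ norm at most
$$2^{-id}\,u^22^i\sum_Q|c_Q|\lessapprox u^2.$$
Summing over $O(\log n)$ values of $i$, we approximate $\zeta$ with $L_2$ error $\lessapprox u$. The number of cube indicators used is $\lessapprox u^{-d}+u^{-2}(b/u^2)^{d-2}$.

At level $j$, the resulting error in the norm (5.1) is $\lessapprox2^ju=\delta$. The number of products $1_Qe_{jv}$ is
$$\lessapprox2^{j(d+1)}\delta^{-d}+2^{j\{d+1-\beta(d-2)\}}\delta^{-2(d-1)}.$$
Each term is largest at $j=0$ or $j=j_*$. The total number is therefore
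$$\lessapprox\delta^{-d-(d+1)/\beta}+\delta^{-2(d-1)}\le2n\delta^2,$$
where the last inequality follows from the definition of $\rho_n$.

On $[-R,R]$, each $e_{jv}$ is a combination of $O(1)$ truncated powers of degrees $1,\dots,D$, with knots in $[-R-1,R]$ and coefficients at most $n^C$. For a sufficiently large constant $s\ge\max(d,D)$, rounding all knots and coefficients to the grid of the prior changes the sum by at most $1/n$ in norm. We have thus found an admissible series $W$ with $K\lessapprox n\delta^2$ terms and $\|W-S_0\|\lessapprox\delta$.

*Step 3: projection.* Let $\bar S_0$ be the average of $S_0$ over cubes of side $2^{-J}$. It is the orthogonal projection of $S_0$ onto the Hilbert space in Section 5. Averaging over translated cubes preserves order, so $\bar S_0$ lies in the constraint set once $R\ge L$. Let $S$ be the projection of $W$ onto that set. Projection onto a closed convex set is nonexpansive, so
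$$\|S-S_0\|^2=\|S-\bar S_0\|^2+\|\bar S_0-S_0\|^2\le\|W-S_0\|^2\lessapprox\delta^2.$$

Let $f=\phi(S)S'$. For $|y|\le R$,
$$|\sqrt f-\sqrt{f_0}|\lesssim\sqrt R\,\big(|S-S_0|+|S'-S_0'|\big).$$
The functions $\sqrt\Phi$ and $\sqrt{1-\Phi}$ are Lipschitz. Hence the mass of $f(\cdot\mid x)$ outside $[-R,R]$ is at most a negligible term plus $C\sup_{|y|\le R}|S-S_0|^2$. By the Cauchy–Schwarz inequality, the integral of this supremum over $x$ is $\lessapprox\|S-S_0\|^2$.

The relevant coordinates have bounded density, so $d_H(f_0,f)\lessapprox\delta$. The constraints on $S$ imply the hypotheses of Lemma 3, and thus $\mathrm{KL}(f_0,f)\lessapprox\delta^2$.

*Step 4: contraction.* The prior probability of this particular $f$ is at least $\exp\{-C(\log p+K\log n)\}$. Hence (A.6) holds with some $\epsilon$ satisfying
$$(\log p)/n\le\epsilon^2\lessapprox\rho_n^2+(\log p)/n.$$
Put $t=3n\epsilon^2\log n$, and retain the draws with $(s-1)\log p+sK\le4t$. The other draws have total prior probability at most
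$$Ce^{-2t}\sum_{s,K\ge1}e^{-sK/2}\le e^{-t}.$$
For each $(s,K)$ there are at most $p^sn^{CsK}$ draws, so at most $e^{Ct\log n}$ densities are retained. Lemma 2(b) applies. ∎

**Completion of the proof of Theorem 1.** Use $\Pi_{\rm proj}$ with $p=d$, so that (A.6) holds with $\epsilon\lessapprox\rho_n$. Following Yang and Barron (1999), let $\hat f$ be the average of the posterior predictive conditional densities based on the first $0,1,\dots,n-1$ observations. This estimator does not depend on $G$. Convexity, the chain rule for relative entropy, and (A.6) give
$$E\,d_H^2(f_0,\hat f)\le E\,\mathrm{KL}(f_0,\hat f)\le-\frac1nE\log\int\prod_{i=1}^n\frac{f(Y_i\mid X_i)}{f_0(Y_i\mid X_i)}\,d\Pi_{\rm proj}(f)\le2\epsilon^2.\qquad∎$$
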